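\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathscr{P}}
\newcommand{\Wig}{\mathscr{W}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\begin{document}

\title[Rigidity of free Poisson suspensions]{Rigidity of the free Poisson chaos over conservative ergodic transformations of infinite measure}
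\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measure-preserving transformation acts on the free Poisson chaos built over its phase space. This defines an automorphism of a tracial von Neumann algebra, its free Poisson suspension. We prove that, for conservative ergodic transformations of infinite measure, every equivariant embedding between two suspensions is induced by a factor map between the transformations. In particular, two such suspensions are conjugate if and only if the transformations are isomorphic. No spectral or mixing assumption is needed. Such a suspension does not embed in any stationary semicircular system, and it is not a free product of two non-trivial subsystems. The classical counterpart is false: the Poisson systems of independent simple random walks on $\Z$ and $\Z^2$, of any intensity, are all isomorphic, whereas none of their free versions embeds in another. We also obtain an automorphism of $L(\mathbb{F}_\infty)$ whose only invariant von Neumann subalgebras are the scalars and the whole algebra.
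\end{abstract}

\maketitle

\section{Introduction and background}

Let $(X,\mu)$ be a standard $\sigma$-finite measure space and let $N$ be a free Poisson random measure with control $\mu$. For $f\in L^2(X^n)$, write $I_n(f)$ for the multiple integral of $f$ against the compensated measure $N-\mu$. These integrals form the $n$-th free Poisson chaos. As a Hilbert space, the sum of the chaoses is the full Fock space over $L^2(X)$, exactly as for the Wigner chaoses. The two structures differ only in their multiplication, which in the Poisson case contains extra terms, the star contractions.

Bourguin and Peccati \cite{BP} established the fourth moment theorem on the free Poisson chaos. Its vector-valued form, which parallels a theorem of Nourdin, Peccati and Speicher \cite{NPS} for the Wigner chaos, reads as follows.

\begin{theorem}[Bourguin \cite{Bou}, 2015]\label{bourguin}
For $i=1,\dots,d$, let $F_k^{(i)}=I_{n_i}(f_k^{(i)})$, where $(f_k^{(i)})_{k\geq1}$ is a sequence of mirror-symmetric kernels on $\R_+^{n_i}$ that is tamed in the sense of \cite{BP}. Suppose that the covariance matrices converge to a positive definite matrix $c$. Then $(F_k^{(1)},\dots,F_k^{(d)})$ converges to a semicircular family with covariance $c$ if and only if each component has a semicircular limit, if and only if the fourth moment of $F_k^{(i)}$ tends to $2c(i,i)^2$ for each $i$.
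\end{theorem}

In these limits the star contractions disappear, and only the Hilbert space structure of $L^2(X)$ remains. The same papers show that limit theorems do not transfer from the free Poisson chaos to the classical one. This raises two questions. How much of the space $X$ is really encoded in the free Poisson chaos? And is it more or less than in the classical case?

For the algebra alone, the answer to the first question is that nothing is encoded. If $\mu$ is infinite and non-atomic, then $N$ generates the free group factor $L(\mathbb{F}_\infty)$, as a free Brownian motion does (see Yang \cite{Yang}). Even the rank of a free group factor is now known not to be an invariant \cite{OAI}. The questions become meaningful when stationarity is taken into account. A measure-preserving transformation $T$ of $X$ induces the automorphism $N(A)\mapsto N(TA)$. We call the resulting non-commutative dynamical system the \emph{free Poisson suspension} of $T$ and denote it by $\Poi(T)$.

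The classical Poisson suspension is the basic model for stationary infinitely divisible processes \cite{Roy07}. Its base can be recovered from it under strong assumptions on the spectrum or on the joinings of $T$ (see \cite{Roy09,JRR}). In general it cannot.

\begin{theorem}[Grabinsky \cite{Gra}, 1984; see also Kalikow \cite{Kal}]\label{classical}
The classical Poisson suspension of the shift of an irreducible null recurrent Markov chain is a Bernoulli shift of infinite entropy.
\end{theorem}

By Ornstein's theorem \cite{Orn}, all these suspensions are isomorphic to one another and to a sequence of independent Gaussian variables. Our main result is that the free suspension behaves in the opposite way. Throughout, a \emph{transformation} is an invertible measure-preserving map of a standard $\sigma$-finite measure space. Embeddings and conjugacies preserve the trace and commute with the dynamics (see Definitions \ref{deftransf} and \ref{defsystem}).

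\begin{theorem}\label{main}
Let $S$ be a conservative ergodic transformation of $(Y,\nu)$ with $\nu(Y)=\infty$, and let $T$ be an ergodic transformation of $(X,\mu)$. Every embedding $\Poi(S)\to\Poi(T)$ is given by
\[
N(B)\longmapsto N(\pi^{-1}B)
\]
for a factor map $\pi\colon X\to Y$, unique up to null sets. In particular:
\begin{enumerate}
\item[(i)] $\Poi(S)$ embeds in $\Poi(T)$ if and only if $S$ is a factor of $T$.
\item[(ii)] $\Poi(S)$ and $\Poi(T)$ are conjugate if and only if $S$ and $T$ are isomorphic.
\item[(iii)] The self-conjugacies of $\Poi(S)$ are exactly the automorphisms induced by the transformations of $(Y,\nu)$ that commute with $S$.
\end{enumerate}
\end{theorem}

These systems also cannot be obtained from the other basic constructions of free probability. We write $\Wig(V)$ for the Wigner system of an orthogonal operator $V$, also called its free Bogoliubov automorphism. The Wigner systems are the systems generated by stationary semicircular families.

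\begin{theorem}\label{nogauss}
Let $S$ be a conservative ergodic transformation of infinite measure.
\begin{enumerate}
\item[(i)] $\Poi(S)$ embeds in no Wigner system and in no free Bernoulli shift.
\item[(ii)] If $\Poi(S)$ is the free product of two invariant von Neumann subalgebras, then one of them is $\C$.
\item[(iii)] If $\Poi(S)$ is conjugate to $\Wig(V)*\Poi(T)$, with $V$ and $T$ arbitrary, then $V$ acts on the zero space and $T$ is isomorphic to $S$.
\end{enumerate}
\end{theorem}

\begin{remark}
None of the three assumptions on $S$ can be dropped. The translation of $\Z$, with mass $\lambda\geq1$ at each point, is ergodic and of infinite measure. Its suspension is generated by a free sequence of identically distributed variables without atoms, so it is the same Wigner system for all $\lambda\geq 1$. A single point of mass $\lambda\geq1$ is conservative and ergodic, and its suspension is again a Wigner system that does not depend on $\lambda$. The identity of $\R$ is conservative and of infinite measure, and its suspension is the identity of $L(\mathbb{F}_\infty)$.
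\end{remark}

The next result concerns arbitrary subsystems. The \emph{first kernel} of $F=\sum_nI_n(f_n)$ is the function $f_1$.

\begin{theorem}\label{factors}
Let $S$ be a conservative ergodic transformation of $(Y,\nu)$ with $\nu(Y)=\infty$. Let $\B$ be an invariant von Neumann subalgebra of $\Poi(S)$, with conditional expectation $E_\B$. Either $\B$ is orthogonal to the first chaos, or there is an invariant $\sigma$-finite sub-$\sigma$-algebra $\mathcal C$ of $Y$ such that
\[
E_\B\,I_1(f)=I_1\big(\E_\nu[f\mid\mathcal C]\big),\qquad f\in L^2(Y).
\]
In particular, if the first kernels of the elements of $\B$ generate the $\sigma$-algebra of $Y$, then $\B$ is the whole algebra.
\end{theorem}

This allows us to state Theorem \ref{main} for processes. Let $\nu$ be a shift-invariant measure on $(\R^d)^\Z\setminus\{0\}$ under which the coordinate $y_0$ is bounded and square-integrable. The variables $I_1(y_k^{(i)})$, for $k\in\Z$ and $1\leq i\leq d$, form a centered stationary process. Its free cumulants of order at least two are the moments of $\nu$. We call it the freely infinitely divisible process with L\'evy measure $\nu$.

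\begin{corollary}\label{processes}
Consider two such processes, possibly of different dimensions, whose L\'evy measures are infinite, conservative and ergodic under the shift. The systems they generate are conjugate if and only if the two shifts, equipped with the L\'evy measures, are isomorphic.
\end{corollary}

Together, Theorems \ref{classical} and \ref{main} give a failure of the transfer principle that involves whole processes rather than particular sequences of kernels. Let $S_{d,\lambda}$ be the shift on the two-sided paths of the simple random walk on $\Z^d$, with the stationary measure that gives mass $\lambda>0$ to each initial site. Its classical suspension describes a Poisson cloud of independent walkers of intensity $\lambda$.

\begin{theorem}\label{walks}
For $d\in\{1,2\}$ and $\lambda>0$, the classical Poisson suspensions of the $S_{d,\lambda}$ are all isomorphic, whereas none of the systems $\Poi(S_{d,\lambda})$ embeds in another. For arbitrary $d$, the system $\Poi(S_{d,\lambda})$ is a free Bernoulli shift if and only if $d\geq3$.
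\end{theorem}

Our last result is a non-commutative counterpart of the prime Poisson suspensions of Parreau and Roy \cite{PR}.

\begin{theorem}\label{prime}
There is an automorphism $\alpha$ of $L(\mathbb{F}_\infty)$ such that the only unital von Neumann subalgebras $\B$ with $\alpha(\B)=\B$ are $\C$ and $L(\mathbb{F}_\infty)$.
\end{theorem}

The main step is to show that an equivariant map must preserve the first chaos (Proposition \ref{firstchaos}). Spectral theory cannot do this in general, since all the chaoses of positive order may have the same spectrum. We use operator norms instead. A norm estimate shows that the correlation between the image of $N$ and the $n$-th chaos is a measure on $X^n\times Y$, in which each star contraction contributes one possible singular part. For $n\geq2$, any non-zero part of this measure produces an invariant integrable kernel on $Y\times Y$, and recurrence forbids such kernels.

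Several ingredients have precedents. The free Poisson functor and its von Neumann algebras are studied in \cite{Yang}. The norm estimate is of Haagerup type, in the spirit of \cite{BS,BP,RX}, and Abadie and Dykema \cite{AD} used such estimates to prove unique ergodicity of free shifts. Passing from the first chaos to a point map is a familiar step in the classical theory \cite{Roy09}. The absence of invariant kernels (Proposition \ref{nokernel}) is closely related to Meyerovitch's theorem \cite{Mey} that a conservative ergodic transformation of infinite measure has an ergodic product with its classical suspension. We give a direct proof of it.

Section \ref{prelim} collects the definitions. Theorem \ref{main} is proved in Section \ref{proofmain} and the other results in Section \ref{proofothers}. Both sections rely on the auxiliary results of Section \ref{aux}, which depend only on Section \ref{prelim}.

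\section{Relevant elements of ergodic theory and free probability}\label{prelim}

We refer to \cite{Aar} for infinite ergodic theory and to \cite{NS} for free probability. All Hilbert spaces are separable and all von Neumann subalgebras are unital.

\subsection{Transformations and non-commutative systems}

\begin{definition}\label{deftransf}
A transformation $S$ of $(Y,\nu)$ is \emph{ergodic} if every invariant set is null or conull. It is \emph{conservative} if almost every point of any measurable set returns to that set infinitely often. It is \emph{dissipative} if $Y$ is the disjoint union of the sets $S^kW$, $k\in\Z$, for some measurable $W$. A \emph{factor map} from $(X,\mu,T)$ to $(Y,\nu,S)$ is a measurable map $\pi$ with $\pi_*\mu=\nu$ and $\pi T=S\pi$ almost everywhere. An \emph{isomorphism} is a factor map that is invertible modulo null sets.
\end{definition}

We write $U_Tf=f\circ T^{-1}$, and we use the same symbol for the diagonal action on functions on $X^n$.

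\begin{definition}\label{defsystem}
A \emph{system} $(\A,\varphi,\alpha)$ is a von Neumann algebra with a faithful normal tracial state and a trace-preserving automorphism. A \emph{Markov operator} between two systems is a unital, completely positive, trace-preserving map that intertwines the automorphisms. An \emph{embedding} is a Markov operator that is a $*$-homomorphism. A \emph{conjugacy} is a surjective embedding. A subalgebra $\B$ is \emph{invariant} if $\alpha(\B)=\B$.
\end{definition}

We write $\norm{F}$ for the operator norm and $\norm{F}_p=\varphi(|F|^p)^{1/p}$. Markov operators are contractions for $\norm{\cdot}$ and $\norm{\cdot}_2$, and we extend them to $L^2$. The conditional expectation onto an invariant subalgebra is a Markov operator. A \emph{free Bernoulli shift} is the shift on a free product, indexed by $\Z$, of copies of one tracial von Neumann algebra.

\subsection{Free Poisson suspensions and Wigner systems}

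Let $\mathcal F=\bigoplus_{n\geq0}L^2(X^n)$. For $f\in L^2(X)\cap L^\infty(X)$, set
\[
I_1(f)=\ell(f)+\ell(\bar f)^*+\Lambda(f).
\]
Here $\ell(f)g=f\otimes g$, while $\Lambda(f)$ multiplies by $f$ in the first variable and kills the vacuum. These operators generate a von Neumann algebra $\Poi(X)$, on which the vacuum state $\varphi$ is a faithful trace, and $L^2(\Poi(X))=\mathcal F$ (see \cite{GSS,Yang}). We denote by $I_n(f)$ the element of $L^2(\Poi(X))$ corresponding to $f\in L^2(X^n)$.

If $\mu(A)<\infty$, the operator $N(A)=I_1(1_A)+\mu(A)$ has the free Poisson law of rate $\mu(A)$. In particular it is positive. The algebras attached to disjoint subsets of $X$ are free. Since $\Poi([0,1])\cong L(\Z)*L^\infty[0,1]$ by \cite{Yang}, we have $\Poi(X)\cong L(\mathbb F_\infty)$ when $\mu$ is infinite and non-atomic.

\begin{definition}
For functions $f$ on $X^n$ and $g$ on $X^m$, the arc and star contractions are
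\begin{align*}
f\cont{p}g\,(\mathbf t,\mathbf u)&=\int_{X^p}f(\mathbf t,\mathbf s)\,g(\mathbf s^{\mathrm{rev}},\mathbf u)\,d\mu^p(\mathbf s),\\
f\star_p^{p-1}g\,(\mathbf t,x,\mathbf u)&=\int_{X^{p-1}}f(\mathbf t,x,\mathbf s)\,g(\mathbf s^{\mathrm{rev}},x,\mathbf u)\,d\mu^{p-1}(\mathbf s),
\end{align*}
where $\mathbf s^{\mathrm{rev}}$ is $\mathbf s$ in reverse order.
\end{definition}

If $f$ belongs to the algebraic tensor power $(L^2\cap L^\infty)^{\otimes n}$, then $I_n(f)$ is a polynomial in first-order integrals. For $g\in L^2(X^m)$, the product formula \cite{BP,Yang} states that
\begin{equation}\label{product}
I_n(f)I_m(g)=\sum_{p=0}^{n\wedge m}I_{n+m-2p}\big(f\cont{p}g\big)+\sum_{p=1}^{n\wedge m}I_{n+m-2p+1}\big(f\star_p^{p-1}g\big).
\end{equation}

\begin{definition}
The \emph{free Poisson suspension} $\Poi(T)$ of a transformation $T$ of $X$ is the system $(\Poi(X),\varphi,\alpha)$ with $\alpha I_n(f)=I_n(U_Tf)$.
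\end{definition}

A factor map $\pi$ induces the embedding $I_n(f)\mapsto I_n(f\circ\pi^{\times n})$, which is onto exactly when $\pi$ is an isomorphism. If $T$ is dissipative, then $\Poi(T)$ is the free Bernoulli shift with base $\Poi(W)$.

\begin{definition}
Let $V$ be an orthogonal operator on a real Hilbert space $H$. The \emph{Wigner system} $\Wig(V)$ is generated by the operators $\ell(h)+\ell(h)^*$, $h\in H$, on the full Fock space of $H_\C$. Writing $W_n(\xi)$ for the Wigner integral of $\xi\in H_\C^{\otimes n}$, its automorphism is $W_n(\xi)\mapsto W_n(V^{\otimes n}\xi)$.
\end{definition}

We will use the inequality $\norm{W_n(\xi)}\leq(n+1)\norm{\xi}$ from \cite{BS}.

\begin{definition}\label{palm}
Let $\Theta\colon\Poi(S)\to(\A,\varphi,\alpha)$ be a Markov operator. For $F\in\A$, define $K_\Theta F\in L^2(Y)$ by
\[
\int_Y(K_\Theta F)\,g\,d\nu=\varphi\big(F\,\Theta I_1(g)\big),\qquad g\in L^2(Y).
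\]
When $\Theta$ is the identity, this is the first kernel of $F$, and we write $KF$.
\end{definition}

If $\varphi(F)=0$, then $\int_BK_\Theta F\,d\nu=\varphi(F\,\Theta N(B))$. The operator $\Theta N(B)$ is positive with trace $\nu(B)$, so this integral has modulus at most $\norm F\nu(B)$. Hence, for centered $F$,
\begin{equation}\label{palmbound}
\norm{K_\Theta F}_\infty\leq\norm F\qquad\text{and}\qquad K_\Theta(\alpha F)=U_SK_\Theta F.
\end{equation}

\section{Proof of Theorem \ref{main}}\label{proofmain}

The theorem is a consequence of the following statement.

\begin{proposition}\label{firstchaos}
Let $S$ and $T$ be as in Theorem \ref{main}. Every Markov operator $\Theta\colon\Poi(S)\to\Poi(T)$ maps the first chaos into the first chaos.
\end{proposition}

\begin{proof}
The statement depends only on the measure algebras. In each of them, choose a countable invariant generating ring of sets of finite measure, and pass to its Stone space. We may thus assume that $X$ and $Y$ are locally compact, second countable and totally disconnected, that $\mu$ and $\nu$ are Radon measures with full support, and that $T$ and $S$ are homeomorphisms. A \emph{test function} is a locally constant function with compact support. On a product space, test functions are finite sums of tensor products of test functions.

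Fix $n\geq2$. Define a linear functional $\Phi$ on the test functions on $X^n\times Y$ by
\[
\Phi(f\otimes g)=\varphi\big(I_n(f)\,\Theta I_1(g)\big).
\]
It is invariant under $T^{\times n}\times S$. Since $\Theta I_1(g)$ is centered, it suffices to prove that $\Phi=0$.

\medskip\noindent\emph{Step 1: $\Phi$ is a measure.}
Write a test function as $F=\sum_if_i\otimes1_{B_i}$ with disjoint $B_i$, and put $F_y=F(\cdot,y)$. By \eqref{palmbound} and Proposition \ref{norms}(i),
\[
\abs{\Phi(F)}\leq\int_Y\norm{I_n(F_y)}\,d\nu(y)\leq(n+1)\int_Y\norm{F_y}_2\,d\nu(y)+\sum_{j=1}^n\int_Y\norm{F_y}_{(j)}\,d\nu(y).
\]
Here $\norm{f}_{(j)}$ is the supremum over $x_j$ of the $L^2$ norm of $f$ in the other variables. By the Hahn--Banach theorem, $\Phi=\Phi_0+\dots+\Phi_n$, where each $\Phi_j$ is dominated by the corresponding seminorm on the right.

The functional $\Phi_0$ has a density with respect to $\mu^n\otimes\nu$, which belongs to $L^\infty(Y;L^2(X^n))$. For $j\geq1$, regard $F$ as a function of $z=(x_j,y)\in X\times Y$ with values in $\mathcal H=L^2(X^{n-1})$. The Riesz and Radon--Nikodym theorems for Hilbert space valued measures give
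\[
\Phi_j(F)=\int_{X\times Y}\langle F(z),h_j(z)\rangle_{\mathcal H}\,m_j(dz),
\]
where $m_j$ is a positive Radon measure and $\norm{h_j(z)}_{\mathcal H}=1$. For compact open $A$ and $B$, the mass $m_j(A\times B)$ is the supremum of $|\Phi_j(F)|$ over the $F$ with $\norm{F(z)}_{\mathcal H}\leq1_{A\times B}(z)$. Therefore
\begin{equation}\label{rows}
m_j(X\times B)\leq\nu(B)\qquad\text{for every Borel set }B\subset Y.
\end{equation}
We choose jointly measurable versions of the $h_j$. Then $\Phi_j$ is a locally finite complex measure on $X^n\times Y$, absolutely continuous with respect to $m_j\otimes\mu^{n-1}$. In particular, $\Phi$ is an invariant locally finite complex measure.

Let $Z\subset X\times Y$ be a $\mu\otimes\nu$-null Borel set that carries the singular parts of all the $m_j$. Replacing it by the union of its translates, we take it to be $T\times S$-invariant. Put $Z_j=\{(\mathbf x,y):(x_j,y)\in Z\}$. The section of $Z$ at $y$ is $\mu$-null for $\nu$-almost every $y$. By \eqref{rows} and Fubini's theorem, $|\Phi_i|(Z_j)=0$ for all $i\neq j$. It follows that $1_{Z_j}\Phi_j=1_{Z_j}\Phi$, and this measure is invariant.

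Fix $j\geq1$, and write $m=1_Zm_j$ and $h=h_j$. By uniqueness of the polar decomposition of a vector measure,
\begin{equation}\label{equiv}
m\text{ is }T\times S\text{-invariant},\qquad h\circ(T\times S)=U_Th\quad m\text{-almost everywhere}.
\end{equation}
The next two steps show that $m=0$.

\medskip\noindent\emph{Step 2: a bound on the other marginal of $m$.}
Let $\xi$ be a test function of the $n-1$ variables $(x_i)_{i\neq j}$. For a function $G$ of $(x_j,y)$, put $\Phi^\xi(G)=\Phi(\xi G)$. This defines a locally finite complex measure on $X\times Y$, whose restriction to $Z$ is $\langle\xi,h\rangle\,m$.

Write a test function as $G=\sum_i1_{A_i}\otimes g_i$ with disjoint $A_i$. We now estimate the multiple integral in $\norm{\cdot}_1$ and $\Theta I_1(g_i)$ in operator norm. The two parts of Proposition \ref{norms} give
\[
|\Phi^\xi(G)|\leq C_\xi\sum_i\mu(A_i)\big(\norm{g_i}_\infty+2\norm{g_i}_2\big).
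\]
If $|G|\leq1_{A\times B}$, with $A$ and $B$ compact and open, this yields
\[
|\Phi^\xi(G)|\leq C_\xi\big(\mu(A)+2\mu(A)^{1/2}\norm G_{L^2(\mu\otimes\nu)}\big).
\]
By approximation in $L^2(A\times B,|\Phi^\xi|+\mu\otimes\nu)$, the same bound holds for every Borel function with $|G|\leq1_{A\times B}$. When $G$ is supported in $Z$, its $L^2(\mu\otimes\nu)$ norm vanishes. Taking the supremum over such $G$ and over $B$, we get
\[
\int_{A\times Y}\abs{\langle\xi,h\rangle}\,dm\leq C_\xi\,\mu(A).
\]
This holds for compact open $A$, and hence for all Borel sets $A$.

For a unit vector $v\in\mathcal H$, let $m^v$ be the restriction of $m$ to $\{z:\norm{h(z)-v}<1/2\}$. Choose $\xi$ with $\norm{\xi-v}<1/4$. Then $|\langle\xi,h\rangle|\geq1/4$ on that set, so there is a finite constant $C_v$ such that
\begin{equation}\label{columns}
m^v(A\times Y)\leq C_v\,\mu(A)\qquad\text{for every Borel set }A\subset X.
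\end{equation}

\medskip\noindent\emph{Step 3: the singular parts vanish.}
This is where we use that $n\geq2$ and that $T$ is ergodic. For a unit vector $v\in L^2(X^{n-1})$, put
\[
p_v(x)=\sum_{k\in\Z}2^{-|k|}\int_{X^{n-2}}|v(T^kx,\mathbf u)|^2\,d\mu^{n-2}(\mathbf u).
\]
This function is integrable, and it is positive almost everywhere by ergodicity. Moreover $p_{U_Tv}=U_Tp_v$. Define a measure on $Y$ by
\[
\lambda_v(B)=\int_{X\times B}p_v(x)\,m^v(dx\,dy).
\]
By \eqref{columns}, it does not depend on the version of $p_v$, it is finite, and it is non-zero whenever $m^v\neq0$. By \eqref{rows}, it is absolutely continuous with respect to $\nu$. By \eqref{equiv}, we have $\lambda_{U_Tv}=S_*\lambda_v$.

Since $\mathcal H$ is separable, $m^{h(z)}\neq0$ for $m$-almost every $z$. We can therefore define a measure on $Y\times Y$ by
\[
\varrho(B\times B')=\int_{X\times B}\frac{\lambda_{h(z)}(B')}{\lambda_{h(z)}(Y)}\,m(dz).
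\]
It is $S\times S$-invariant. Its first marginal is $m(X\times\cdot)$, which is at most $\nu$. As each $\lambda_v$ is absolutely continuous, $\varrho$ has a density $p$ with respect to $\nu\otimes\nu$. This density is invariant and satisfies $\int p(y,y')\,d\nu(y')\leq1$ for almost every $y$. Proposition \ref{nokernel} gives $\varrho=0$, and hence $m=0$.

\medskip\noindent\emph{Step 4: the absolutely continuous part vanishes.}
We now know that every $m_j$ is absolutely continuous. Thus $\Phi$ has an invariant density $k(\mathbf x,y)$ with respect to $\mu^n\otimes\nu$. By \eqref{rows}, the map $y\mapsto k_y=k(\cdot,y)$ is a measurable map into the separable Banach space
\[
\mathcal E=L^2(X^n)+\sum_{j=1}^nL^1\big(\mu(dx_j);L^2(X^{n-1})\big),
\]
equipped with the usual norm of a sum of spaces of locally integrable functions. The operator $U_T$ is an invertible isometry of $\mathcal E$, and $k_{Sy}=U_Tk_y$. A test function $f$ on $X^n$ defines a continuous functional on $\mathcal E$, and
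\[
\int_{X^n}f\,k_y\,d\mu^n=\big(K_\Theta I_n(f)\big)(y).
\]
The right-hand side belongs to $L^2(Y)$, so it vanishes by Proposition \ref{observable}. Therefore $\Phi=0$.
\end{proof}

We can now prove Theorem \ref{main}. Let $\Theta$ be an embedding. By Proposition \ref{firstchaos}, we have $\Theta I_1(g)=I_1(Jg)$ for an isometry $J\colon L^2(Y)\to L^2(X)$. This isometry preserves real functions and satisfies $JU_S=U_TJ$.

Let $\nu(B)<\infty$ and $f=J1_B$. The function $f$ is the first kernel of a bounded operator, so it is bounded by \eqref{palmbound}. By \eqref{product}, the second, third and fourth moments of $I_1(f)$ are
\[
\int f^2\,d\mu,\qquad\int f^3\,d\mu,\qquad\int f^4\,d\mu+2\Big(\int f^2\,d\mu\Big)^2.
\]
They agree with those of $I_1(1_B)$, so $\int f^r\,d\mu=\nu(B)$ for $r=2,3,4$. Hence $\int f^2(1-f)^2\,d\mu=0$, and $f$ is the indicator of a set of measure $\nu(B)$.

By orthogonality, disjoint sets have disjoint images. The essential union of all the images is $T$-invariant, so it is $X$. Thus $J$ comes from an equivariant, measure-preserving embedding of measure algebras. As the spaces are standard, $Jg=g\circ\pi$ for an essentially unique factor map $\pi$. The embedding induced by $\pi$ agrees with $\Theta$ on the generators, so the two are equal. Statements (i)--(iii) follow, since this embedding is onto exactly when $\pi$ is an isomorphism. \qed

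\begin{remark}
Let a group act by transformations on $X$ and on $Y$, and suppose that one of its elements satisfies the assumptions of Theorem \ref{main}. By uniqueness of $\pi$, every embedding that is equivariant for the whole group comes from an equivariant factor map. This applies, for instance, to flows with a suitable time-$t$ map.
\end{remark}

\section{Proofs of the remaining results}\label{proofothers}

We begin with Theorem \ref{factors}, which is used in the proofs of Theorems \ref{nogauss} and \ref{prime}.

\subsection{Proofs of Theorem \ref{factors} and Corollary \ref{processes}}

Apply Proposition \ref{firstchaos} with $T=S$ and $\Theta=E_\B$. Since $E_\B$ is an orthogonal projection on $L^2$ that preserves the first chaos, it commutes with the projection onto that chaos. Hence there is an orthogonal projection $Q$ on $L^2(Y)$ such that
\[
E_\B I_1(f)=I_1(Qf)\qquad\text{and}\qquad KE_\B=QK.
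\]
It commutes with $U_S$ and with complex conjugation.

By \eqref{palmbound}, $Q$ preserves $L^2\cap L^\infty$. So $\mathcal D=\operatorname{ran}Q\cap L^\infty$ is dense in $\operatorname{ran}Q$. If $f,g\in\mathcal D$, then $I_1(f)I_1(g)\in\B$. The first kernel of this product is the star contraction $f\star_1^0g=fg$, and therefore $fg\in\mathcal D$. Thus $\mathcal D$ is a $*$-algebra.

Let $f\in\mathcal D$ be real and let $D\subset\R$ be a Borel set bounded away from $0$. The indicator $1_D(f)$ is an $L^2$ limit of functions $fq(f)$ with $q$ a polynomial, because the image of $f^2\nu$ under $f$ is a finite measure with compact support. Consequently, $\mathcal R=\{B:1_B\in\mathcal D\}$ is an invariant ring of sets whose indicators span a dense subspace of $\operatorname{ran}Q$.

If $Q=0$, then $\B$ is orthogonal to the first chaos. Otherwise, by ergodicity, countably many members of $\mathcal R$ cover $Y$. Then $\mathcal C=\sigma(\mathcal R)$ is $\sigma$-finite and $\operatorname{ran}Q=L^2(Y,\mathcal C,\nu)$, which is the second alternative. Finally, the first kernels of the elements of $\B$ lie in $\operatorname{ran}Q$. If they generate the $\sigma$-algebra of $Y$, then $Q$ is the identity and $\B$ contains all the generators of $\Poi(Y)$. This proves Theorem \ref{factors}.

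In Corollary \ref{processes}, the first kernels of the process are the coordinate functions. Each process therefore generates the whole suspension of its L\'evy measure, and Theorem \ref{main}(ii) applies. \qed

\subsection{Proof of Theorem \ref{nogauss}}

\emph{Part (i).} We show that every Markov operator $\Theta$ from $\Poi(S)$ to one of these systems annihilates the first chaos. This amounts to showing that $K_\Theta=0$.

Suppose that the target is $\Wig(V)$, and let $n\geq1$. By \eqref{palmbound}, the map $\xi\mapsto K_\Theta W_n(\xi)$ is bounded from $H_\C^{\otimes n}$ to $L^\infty(Y)$. By separability, there is a measurable map $y\mapsto k_y\in H_\C^{\otimes n}$ with
\[
\big(K_\Theta W_n(\xi)\big)(y)=\langle\xi,k_y\rangle.
\]
Equivariance gives $k_{Sy}=V^{\otimes n}k_y$. The left-hand side is in $L^2(Y)$, so it vanishes by Proposition \ref{observable}.

Suppose now that the target is a free Bernoulli shift. Let $F$ be a centered self-adjoint element of the algebra generated by $r$ consecutive copies of the base. The translates $\alpha^kF$, with $k$ in a fixed class modulo $r$, are free. Centered free variables satisfy Voiculescu's inequality (see \cite{RX})
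\[
\Big\lVert\sum_iF_i\Big\rVert\leq\max_i\norm{F_i}+2\Big(\sum_i\norm{F_i}_2^2\Big)^{1/2}.
\]
Put $b=K_\Theta F$. By \eqref{palmbound}, for almost every $y$ and every finite set $D\subset\Z$,
\[
\Big|\sum_{k\in D}b(S^{-k}y)\Big|\leq C_F\,|D|^{1/2}.
\]
Almost every orbit therefore visits each of the sets $\{b>\varepsilon\}$ and $\{b<-\varepsilon\}$ only finitely often. By conservativity, $b=0$. Such elements $F$ span a dense subspace of the centered part of $L^2$, so $K_\Theta=0$.

\medskip\noindent\emph{Part (ii).} Let $\Poi(S)=\B_1*\B_2$. Let $F=a_1\cdots a_n$ be a reduced word of length $n\geq2$, with $a_r\in\B_{i_r}$ centered and $i_r\neq i_{r+1}$. We claim that $KF=0$.

Let $P_i$ be the projection of $L^2(\Poi(Y))$ onto the closed span of the reduced words that begin in $\B_i$. For centered $a\in\B_i$, put $L(a)=a(1-P_i)$. We have $P_1P_2=0$ and, for centered $a,a'\in\B_i$,
\[
(1-P_i)a(1-P_i)=0,\qquad L(a)^*L(a')=\varphi(a^*a')(1-P_i).
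\]
It follows that $P_{i_r}a_{r+1}=P_{i_r}(1-P_{i_{r+1}})a_{r+1}=P_{i_r}a_{r+1}P_{i_{r+1}}$. Inserting $(1-P_{i_1})+P_{i_1}$ after $a_1$ and iterating, we find
\[
F=L(a_1)\,a_2\cdots a_n+a_1P_{i_1}a_2\cdots a_{n-1}\,L(a_n^*)^*.
\]
The same formula holds for each $\alpha^kF$. Let $(t_k)$ be a finitely supported probability vector on $\Z$. Bounding the norm of a Gram matrix by its Hilbert--Schmidt norm gives
\[
\Big\lVert\sum_kt_kL(\alpha^ka)L(\alpha^ka)^*\Big\rVert\leq\Big(\sum_{k,l}t_kt_l\big|\varphi\big(\alpha^k(a)^*\alpha^l(a)\big)\big|^2\Big)^{1/2}=\Big\lVert\sum_kt_k\,\alpha^k(a)\otimes\alpha^k(a^*)\Big\rVert_2.
\]
Let $L^2_0=L^2(\Poi(Y))\ominus\C$. Let $\mathcal K$ be the direct sum of two copies of $L^2_0\otimes L^2_0$, let $R$ be the unitary operator induced by $\alpha$ on $\mathcal K$, and put $\zeta=(a_1\otimes a_1^*,\,a_n^*\otimes a_n)$. The Cauchy--Schwarz inequality for rows and columns of operators now yields
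\begin{equation}\label{wordbound}
\Big\lVert\sum_kt_k\alpha^kF\Big\rVert\leq C_F\Big\lVert\sum_kt_kR^k\zeta\Big\rVert_{\mathcal K}^{1/2}.
\end{equation}

Suppose that $KF\neq0$. After multiplying $F$ by a scalar, the set $B=\{\operatorname{Re}KF>1\}$ has positive measure. Let $\Delta_y$ be the closed convex hull of $\{R^k\zeta:S^{-k}y\in B\}$. By ergodicity it is non-empty for almost every $y$, and $\Delta_{Sy}=R\Delta_y$. Applying \eqref{palmbound} and \eqref{wordbound} to rational weights shows that, for almost every $y$, all elements of $\Delta_y$ have norm at least $C_F^{-2}$.

Let $v_y\neq0$ be the element of least norm in $\Delta_y$. It is the limit of the least-norm elements of the hulls restricted to $|k|\leq r$, so it is measurable in $y$. It satisfies $v_{Sy}=Rv_y$. Now $(\mathcal K,R)$ is a countable direct sum of spaces $(L^2(Y^s),U_S)$ with $s\geq2$. Choose a summand in which the component $w_y$ of $v_y$ is not almost everywhere zero. Then
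\[
p(y,y')=\int_{Y^{s-1}}|w_y(y',\mathbf u)|^2\,d\nu^{s-1}(\mathbf u)
\]
contradicts Proposition \ref{nokernel}. This proves the claim.

The first chaos is thus orthogonal to all reduced words of length at least two. Let $Q_1$ and $Q_2$ be the projections attached to $\B_1$ and $\B_2$ in the proof of Theorem \ref{factors}. They have orthogonal ranges, and the claim says that their sum is the identity. They cannot both be non-zero, because two $\sigma$-finite sub-$\sigma$-algebras always contain sets of finite measure with a non-null intersection. So one $Q_i$ is the identity. The corresponding $\B_i$ is the whole algebra, and the other one is $\C$.

\medskip\noindent\emph{Part (iii).} By (i) and (ii), we have $\Wig(V)=\C$. A non-trivial invariant partition $X=X_1\sqcup X_2$ would give an invariant decomposition $\Poi(X_1)*\Poi(X_2)$, so $T$ is ergodic by (ii). Theorem \ref{main} concludes the proof. \qed

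\subsection{Proof of Theorem \ref{walks}}

The classical statement follows from Theorem \ref{classical} and \cite{Orn}. For $d\geq3$, the walk is transient, so $S_{d,\lambda}$ is dissipative and its suspension is a free Bernoulli shift. For $d\leq2$, the walk is irreducible and recurrent, so $S_{d,\lambda}$ is conservative and ergodic. By Theorem \ref{nogauss}(i), its suspension is not a free Bernoulli shift.

By Theorem \ref{main}, it remains to show that none of these recurrent shifts is a factor of another. We use Aaronson's asymptotic type \cite[Section 3.3]{Aar}. A recurrent irreducible Markov shift is rationally ergodic, with return sequence
\[
a_n\sim\nu(B)^{-2}\sum_{k<n}\nu(B\cap S^{-k}B),
\]
where $B$ is the set of paths that are at a given site at time $0$. Two rationally ergodic transformations related by a measure-preserving factor map have asymptotically equivalent return sequences. Here $a_n\sim\lambda^{-1}\sqrt{2n/\pi}$ if $d=1$ and $a_n\sim(\pi\lambda)^{-1}\log n$ if $d=2$. These asymptotics determine $d$ and $\lambda$. \qed

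\subsection{Proof of Theorem \ref{prime}}

We take for $S$ the transformation of Hajian and Kakutani \cite{HK}. As in the examples of \cite{PR}, we realize it as a rotation of a compact group with a singular invariant measure.

In the group $\Z_2$ of $2$-adic integers, let $C=\{\sum_{i\geq0}\epsilon_i4^i:\epsilon_i\in\{0,1\}\}$, with the fair coin-tossing measure. The set $C\cap(C+z)$ is non-empty only if $z=\sum_id_i4^i$ with $d_i\in\{-1,0,1\}$. These digits are then unique, and $C\cap(C+z)$ is obtained by prescribing $\epsilon_i$ at each $i$ with $d_i\neq0$. In particular,
\begin{equation}\label{integer}
C\cap(C+z)\text{ has positive measure only if }z\in\Z.
\end{equation}
Up to null sets, the partial translations of $C$ by integers change finitely many digits, and so they preserve the measure. The measure therefore extends to a measure $\nu$ on $Y=C+\Z$ that is invariant under $Sy=y+1$. The transformation $S$ is ergodic by Kolmogorov's zero-one law. It is conservative because it is ergodic and $\nu$ has no atoms. The sets $C+2\cdot4^i$ are disjoint, so $\nu(Y)=\infty$. Thus $\Poi(Y)\cong L(\mathbb F_\infty)$.

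Every integer has a unique finite expansion in base $4$ with digits in $\{-1,0,1,2\}$. Hence, with $C_r=4^rC$, for fixed $r\geq0$ and $k\in\Z$ and all large $i$,
\[
\nu\big(C_r\cap(C_r+k+4^i)\big)=\tfrac12\,\nu\big(C_r\cap(C_r+k)\big).
\]
The spans of the translates of $1_{C_r}$ increase to a dense subspace of $L^2(Y)$. So $U_S^{4^i}$ converges weakly to one half of the identity. It follows that $\alpha^{4^i}$ converges weakly to the operator that multiplies the $n$-th chaos by $2^{-n}$.

Let $\B\neq\C$ be an invariant subalgebra. Then $E_\B$ commutes with this limit, and hence with every chaos projection. So $L^2(\B)$ contains some $F=I_n(f)\neq0$ with $n\geq1$. For $\nu(B)<\infty$,
\[
\big\langle E_\B\big(I_1(1_B)\big)F,F\big\rangle=\langle I_1(1_B)F,F\rangle=\int_{B\times Y^{n-1}}|f|^2\,d\nu^n.
\]
This is positive for some $B$, so $\B$ is not orthogonal to the first chaos. Let $\mathcal C$ be given by Theorem \ref{factors}.

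Disintegrate $\E_\nu[g\mid\mathcal C](y)=\int g\,d\kappa_y$, where the $\kappa_y$ are probability measures on $Y$ with $\kappa_{Sy}=S_*\kappa_y$. The translate of $\kappa_y$ by $-y$ is an invariant function of $y$. By ergodicity, it is a fixed probability measure $\rho$ on $\Z_2$. For $\rho$-almost every $z$, we have $y+z\in C+\Z$ for almost every $y\in C$. By \eqref{integer}, $\rho$ is carried by $\Z$. Thus
\[
\E_\nu[\,\cdot\mid\mathcal C]=\sum_{k\in\Z}\rho(k)\,U_S^{-k}.
\]
A non-zero vector fixed by this convex combination of unitaries is fixed by each $U_S^{-k}$ with $\rho(k)>0$. For $k\neq0$ this is impossible, since $S$ has no non-zero invariant integrable function. Hence $\rho=\delta_0$, the conditional expectation is the identity, and $\B=\Poi(Y)$. \qed

\section{Auxiliary results}\label{aux}

For a function $f$ on $X^n$, let $\norm f_{(j)}$ be the essential supremum over $x_j$ of the $L^2$ norm of $f$ in the remaining variables. For $n=1$, this is $\norm f_\infty$.

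\begin{proposition}\label{norms}
Let $n\geq1$.
\begin{enumerate}
\item[(i)] For $f$ in the algebraic tensor power $(L^2(X)\cap L^\infty(X))^{\otimes n}$,
\[
\norm{I_n(f)}\leq(n+1)\norm f_2+\sum_{j=1}^n\norm f_{(j)}.
\]
\item[(ii)] Let $f_1,\dots,f_n$ be integrable simple functions and let $1\leq j\leq n$. Then
\[
\norm{I_n(f_1\otimes\dots\otimes f_n)}_1\leq C\norm{f_j}_1,
\]
where $C$ depends only on $n$ and on the $f_i$ with $i\neq j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the Cauchy--Schwarz inequality,
\[
\big\lVert f\cont{p}g\big\rVert_2\leq\norm f_2\norm g_2,\qquad\big\lVert f\star_p^{p-1}g\big\rVert_2\leq\norm f_{(n-p+1)}\norm g_2.
\]
For fixed $p$, each of these two operations sends different chaoses to different chaoses. So each defines an operator on $\mathcal F$ with the same bound. By \eqref{product}, $I_n(f)$ is the sum of these $2n+1$ operators.

(ii) Positivity of $N(A)$ gives $\norm{I_1(1_A)}_1\leq2\mu(A)$, which settles the case $n=1$. For $n\geq2$, taking adjoints reverses the order of the factors, so we may assume that $j\geq2$. By \eqref{product},
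\begin{multline*}
I_n(f_1\otimes\dots\otimes f_n)=I_1(f_1)I_{n-1}(f_2\otimes\dots\otimes f_n)-I_{n-1}(f_1f_2\otimes f_3\otimes\dots\otimes f_n)\\
-\Big(\int f_1f_2\,d\mu\Big)I_{n-2}(f_3\otimes\dots\otimes f_n).
\end{multline*}
The claim follows by induction. We use that $I_1(f_1)$ is bounded and, when $j=2$, that $\norm{f_1f_2}_1\leq\norm{f_1}_\infty\norm{f_2}_1$.
\end{proof}

In the last two statements, $S$ is a conservative ergodic transformation of $(Y,\nu)$ with $\nu(Y)=\infty$.

\begin{proposition}\label{nokernel}
Let $p\colon Y\times Y\to[0,\infty)$ be measurable, with $p(Sy,Sy')=p(y,y')$ almost everywhere. If $\int p(y,y')\,d\nu(y')<\infty$ for all $y$ in a set of positive measure, then $p=0$ almost everywhere.
\end{proposition}

\begin{proof}
The integral is an invariant function of $y$, so it is a finite constant. Suppose that this constant is not zero, and normalize it to $1$. Write $p_y=p(y,\cdot)\in L^1(Y)$ and $U=U_S$, so that $p_{Sy}=Up_y$. For each $k\in\Z$, the quantity
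\[
\delta(k)=\norm{U^kp_y-p_y}_1
\]
is also invariant, hence constant in $y$. We restrict $y$ to an invariant conull set on which all these identities hold, and we fix $f=p_{y_0}$ for one such point $y_0$. The function $\delta(k-k')=\lVert U^kf-U^{k'}f\rVert_1$ is a translation-invariant pseudometric on $\Z$. Let $G$ be the completion of the associated metric group.

Let $\varepsilon>0$. By separability of $L^1(Y)$, we can partition $Y$ into measurable sets $B_1,B_2,\dots$ such that each $\{p_y:y\in B_r\}$ has diameter less than $\varepsilon$. Then
\begin{equation}\label{returns}
S^kB_r\cap S^{k'}B_r\neq\emptyset\quad\Longrightarrow\quad\delta(k-k')<\varepsilon.
\end{equation}
By conservativity, $\delta(k)<\varepsilon$ for infinitely many $k$. Since $\varepsilon$ is arbitrary, the map $\Z\to G$ is not an isomorphism of topological groups.

Next, let $(k_i)$ be an infinite sequence with $\delta(k_i-k_{i'})\geq\varepsilon$ for $i\neq i'$. For every $s$,
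\[
\int\min(f,U^{k_i}f)\,d\nu\leq\sum_{r\leq s}\int_{S^{k_i}B_r}f\,d\nu+\sum_{r>s}\int_{B_r}f\,d\nu.
\]
For fixed $r$, the sets $S^{k_i}B_r$ are pairwise disjoint by \eqref{returns}. So the first sum tends to $0$ as $i\to\infty$, and the second is small for large $s$. Hence
\[
\delta(k_i)=2-2\int\min(f,U^{k_i}f)\,d\nu\longrightarrow2.
\]
The ball $\{k:\delta(k)\leq1\}$ therefore contains no infinite $\varepsilon$-separated sequence, for any $\varepsilon>0$. It is totally bounded, and $G$ is locally compact.

We now use Weil's lemma \cite[Theorem 9.1]{HR}: if a homomorphism from $\Z$ to a locally compact group has dense image, then either it is a topological isomorphism or the group is compact. Thus $G$ is compact. The map $k\mapsto U^kf$ extends continuously to $G$, and its average under the Haar measure is a $U$-invariant probability density. By ergodicity this density is constant, which contradicts $\nu(Y)=\infty$.
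\end{proof}

\begin{proposition}\label{observable}
Let $R$ be an invertible linear isometry of a separable Banach space $\mathcal E$. Let $y\mapsto k_y\in\mathcal E$ be measurable, with $k_{Sy}=Rk_y$ almost everywhere. If $\psi\in\mathcal E^*$ and the function $b(y)=\psi(k_y)$ belongs to $L^2(Y)$, then $b=0$ almost everywhere.
\end{proposition}

\begin{proof}
We may assume that $\norm\psi\leq1$. Suppose that $\{|b|>2\varepsilon\}$ has positive measure for some $\varepsilon>0$. Let $p$ be the indicator of the invariant set $\{(y,y'):\norm{k_y-k_{y'}}<\varepsilon\}$. If $|b(y)|>2\varepsilon$, then $p(y,\cdot)$ is supported in $\{|b|>\varepsilon\}$, which has finite measure. By Proposition \ref{nokernel}, $p=0$ almost everywhere. On the other hand, by separability there is a set $B$ of positive measure such that $\{k_y:y\in B\}$ has diameter less than $\varepsilon$. Then $p=1$ on $B\times B$, a contradiction.
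\end{proof}

\end{document}
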